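# Lower Bounds on the Cost of Solving the Minimum Time Problem for a Vehicle with Linear and Quadratic Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum time manoeuvre of a vehicle with bounded acceleration and with linear and quadratic drag can be computed semi-analytically: the two arcs have closed forms and their junction is found by iteration. Accuracy $\varepsilon$ then costs $O(\ell)$ operations, where $\ell=\log\log(1/\varepsilon)$. We bound how much this can be improved. The algorithms considered use exact real arithmetic and arbitrary real constants, and they evaluate $\exp$, $\log$, $\sin$ and $\arctan$ at unit cost. The vehicle parameters are rational and satisfy an explicit non-resonance condition.

If all computed numbers are bounded, and divisors, arguments of logarithms and values of exponentials are bounded away from zero, then $\Omega(\ell/\log\ell)$ operations are necessary. If only the arguments of $\exp$ and $\sin$ are bounded, then $\Omega(\sqrt\ell)$ are necessary. The same bounds hold for the Lambert function and for Kepler's equation with rational eccentricity.

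## 1. Introduction and Motivation

A planner for a car-like vehicle must repeatedly compute the fastest way to travel a given path, so analytic descriptions of this manoeuvre are valuable [8, 16]. Bertolazzi and Frego [3] treat a vehicle with linear and quadratic drag. They integrate the accelerating and braking arcs in closed form, rewrite the formulas so that they do not divide by small quantities, and locate the switch with Newton's method. They also point to iterations of higher order.

We ask how much of this iteration can be saved. It is not enough to show that the switch has no exact closed form, in the manner of Liouville and Rosenlicht [14], because a short formula with well chosen constants could still be extremely accurate. Indeed, Yarotsky [17] gives one fixed formula in $\sin$ and $\arcsin$ that approximates every continuous function on an interval, when the arguments of the sine may be arbitrarily large.

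The known lower bounds do not cover the question. The $\Omega(\log\log(1/\varepsilon))$ bound for the square root [6] excludes transcendental operations, and it fails once $\exp$ and $\log$ are allowed. The theory of optimal order [12] treats the equation as a black box. The bounds of [10] admit elementary functions, but they concern decision problems in many variables. Gabrielov's estimate [9] bounds the order of vanishing along a trajectory, but a function can be very small without vanishing. The zero estimates of [4, 5] concern a fixed trajectory, whereas here the dimension and the trajectory change with the algorithm.

We prove that, for non-resonant rational data, $n$ operations give at most $n^{O(n)}$ correct digits if the magnitudes are bounded as in the abstract. They give at most $2^{O(n^2)}$ digits if only the arguments of $\exp$ and $\sin$ are bounded. Newton's method gives $2^{\Omega(n)}$ digits. To our knowledge, no quantitative lower bound in this model was known for this problem, for the Lambert function or for Kepler's equation.

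The proof regards an algorithm as a solution of a triangular differential system. If its error is too small, the initial values of this system can be deformed until the residual tends to zero. In the limit this yields an impossible solution by quadratures.

Section 2 describes the problem and states the results. Section 3 collects growth estimates, Section 4 excludes a zero residual in the limit, and Section 5 contains the deformation. Section 6 completes the proof, and Section 7 discusses test cases.

## 2. The Optimal Control Problem

Let $D(v)=c_0v+c_1v^2$. The problem of [3] is to minimise $T$ subject to
$$
\frac{ds}{dt}=v,\qquad \frac{dv}{dt}=a(t)-D(v),\qquad -\underline a\le a(t)\le\bar a,
$$
with $s(0)=0$, $s(T)=L$, $v(0)=v_i$ and $v(T)=v_f$. We take $0\le v_i,v_f<v_\infty$, where $D(v_\infty)=\bar a$.

The optimal control is $\bar a$ followed by $-\underline a$ [3, Section 2]. The speed $u$ at the switch solves
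$$
F(u):=\int_{v_i}^u\frac{v\,dv}{\bar a-D(v)}+\int_{v_f}^u\frac{v\,dv}{\underline a+D(v)}=L .
$$
The elementary function $F$ increases from $L_0=F(\max\{v_i,v_f\})$ to infinity as $u\to v_\infty$. We fix a nondegenerate compact interval $I\subset(L_0,\infty)$ and let $L\in I$ be the only input.

Let $t_\sigma$ and $s_\sigma$ be the time and position of the switch. With primes denoting derivatives in $L$,
$$
u'=R(u):=\frac{(\bar a-D(u))(\underline a+D(u))}{(\bar a+\underline a)\,u},\qquad
s_\sigma'=\frac{\underline a+D(u)}{\bar a+\underline a},\qquad t_\sigma'=\frac{s_\sigma'}u,\qquad T'=\frac1u. \tag{1}
$$
We call the data *non-resonant* if $c_0,c_1,\bar a,\underline a$ are positive rationals and the numbers
$$
w_+^2=c_0^2+4\bar ac_1,\qquad w_-^2=c_0^2-4\underline ac_1
$$
are not both squares of nonzero rationals.

**Lemma 1.** *For non-resonant data, $R$ has the following property.*

**(H)** *The form $du/R(u)$ on the Riemann sphere has a nonzero residue. It also has either a multiple pole or two nonzero residues whose quotient is not rational.*

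*Proof.* We have $1/R=u/(\bar a-D)+u/(\underline a+D)$. The two residues of the first term are $-(1\pm c_0/w_+)/(2c_1)\ne0$. If $w_-=0$, the second term has a double pole. Otherwise its residues are $(1\pm c_0/w_-)/(2c_1)\ne0$. Finally, $(w-c_0)/(w+c_0)$ is rational only when $w$ is. ∎

### 2.1. Algorithms and their cost

The *degree* of a Laurent polynomial is the largest sum of the moduli of the exponents in one monomial. An integer Laurent polynomial has *size* at most $d$ if its degree is at most $d$ and the moduli of its coefficients add up to at most $2^d$.

An *algorithm of degree* $d\ge2$ is a finite tree, each step of which does one of the following:

- loads an arbitrary real constant;
- evaluates an integer polynomial of size at most $d$ at earlier values;
- applies $1/z$, $\exp$, $\log$, $\sin$ or $\arctan$ to an earlier value;
- branches on the sign of an earlier value.

The input counts as a value, and each leaf outputs a value. The algorithm must be defined for all $L\in I$. It may depend on the data and on $\varepsilon$. The case $d=2$ includes ordinary arithmetic, while larger $d$ makes iterations of high order cheap.

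We attach three numbers to an algorithm.

- The *cost* $n\ge1$ bounds the number of steps on a path.
- The *range* $K\ge3$ is the least bound, over $I$, on the moduli of the arguments of $\exp$ and $\sin$.
- The *scale* $B\ge 3$ is the least bound on the moduli of all values, of the reciprocals of arguments of $\log$, and of the reciprocals of results of $\exp$.

Thus $K\le B$. Small values, such as Newton corrections, do not increase $B$ unless they are divisors, arguments of $\log$ or results of $\exp$.

**Theorem 2.** *Let $R,S\in\mathbb Q(u)$, where $R$ satisfies (H) and $S$ is not constant. Let $u$ and $f$ be real analytic on a nondegenerate compact interval $I$, with $u$ not constant, $u'=R(u)$ and $f'=S(u)$. There is a constant $C$ such that every algorithm computing $f$ on $I$ with error at most $\varepsilon$ satisfies*
$$
\log\frac1\varepsilon\le (nd)^{Cn}\,\min\Big\{\log B,\ 2^{Cn^2}+\log K\Big\}. \tag{2}
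$$
*In particular, for non-resonant data this holds for each of $u$, $s_\sigma$, $t_\sigma$ and $T$.*

The last assertion follows from (1) and Lemma 1. The proof of (2) occupies Sections 3–6. For comparison, we record what the classical iterations achieve.

**Proposition 3.** *For non-resonant data there is a constant $C$ with the following property. For all $d\ge2$ and $n\ge C$, each of $u,s_\sigma,t_\sigma,T$ has an algorithm of degree $d$, cost $n$ and scale at most $C$, with $\log(1/\varepsilon)\ge d^{\,n/C}$.*

*Proof.* Put $R_0(v)=v$ and $R_{j+1}=R\,dR_j/dv$. For $k\ge 2$ consider the iteration
$$
v\mapsto\sum_{j<k}\frac{R_j(v)}{j!}\,(L-F(v))^j .
$$
For $k=2$ this is Newton's method. The sum is a Taylor polynomial of $u(L)$ about $F(v)$. By Cauchy's estimates there is $A\ge1$, independent of $k$, such that an error $\epsilon\le1/A$ becomes at most $(A\epsilon)^k$. A fixed number of comparisons gives an initial error at most $1/(3A^2)$. After $m$ iterations the error is then at most $3^{-k^m}$.

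The function $R$ is a Laurent polynomial with rational coefficients. Hence the sum is an integer polynomial of size $O(k^2)$ in $v$, $1/v$, $L-F(v)$ and one constant, the reciprocal of a common denominator. Take $k=\max\{2,\lfloor c\sqrt d\rfloor\}$ with $c$ small. Then each iteration has bounded cost and scale. The other three outputs are fixed elementary functions of $u$. ∎

**Corollary 4.** *Fix non-resonant data, one of the four outputs, and $0<\theta<1$. Put $\ell=\log\log(1/\varepsilon)$. For small $\varepsilon$, cost $O(1+\ell/\log d)$ is sufficient, with bounded scale. Conversely,*
$$
n=\Omega\Big(\frac{\ell}{\log d+\log\ell}\Big)\quad\text{if }\ \log B\le\Big(\log\frac1\varepsilon\Big)^\theta,
$$
$$
n=\Omega\Big(\frac{\ell}{\log d+\sqrt\ell}\Big)\quad\text{if }\ \log K\le\Big(\log\frac1\varepsilon\Big)^\theta .
$$

*Proof.* In the first case (2) gives $\ell=O(n(\log d+\log n))$, and we may assume $n\le\ell$. In the second it gives $\ell=O(n(\log d+n))$, and we may assume $n\le\sqrt\ell$. ∎

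The optimal cost is therefore $\Theta(1+\ell/\log d)$ when $d\ge\ell$ in the first case, and when $d\ge2^{\sqrt\ell}$ in the second.

## 3. Growth Estimates for Towers of Quadratures

From now on the independent variable is complex and is called $x$. Discs are closed, $\frac12U$ is the concentric disc of half the radius, and $\|\cdot\|_U$ is the maximum norm.

A function $\phi$ is *tame* on a disc of radius $\rho$ if it is holomorphic and zero-free near the disc and $|\phi'/\phi|\le1/\rho$ on it. Its logarithm then differs from its value at the centre by at most $1$. Tameness passes to subdiscs.

A *tower* of length $m$ and degree $\delta\ge2$ on $U$ is a list $y_1,\dots,y_m$ of functions holomorphic near $U$, each satisfying one of
$$
y_i'=p_i(y_1,\dots,y_{i-1}),\qquad y_i'=p_i(y_1,\dots,y_{i-1})\,y_i. \tag{3}
$$
Here $p_i$ is a complex Laurent polynomial of degree at most $\delta$. We call $y_i$ a *quadrature* in the first case and an *exponential* in the second. Exponentials must be tame, and only tame members may carry negative exponents. An *expression* is a Laurent polynomial in the members, with the same rule on exponents.

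**Lemma 5.** *There is $Z=2^{O(m^2)}\delta^{O(m)}$ such that the following hold for expressions $\phi\not\equiv0$ of degree at most $\delta$ in a tower on a disc $U$ of radius $\rho$.*

*(a) If $V\subset\frac12U$ is a disc of radius $r$, then $\|\phi\|_{\frac12U}\le(\rho/r)^Z\|\phi\|_V$.*

*(b) Any $k$ such expressions are tame on a common disc in $\frac12U$ of radius $\rho/(kZ)$, centred on the horizontal diameter of $U$.*

*Proof.* A Pfaffian chain of degree $\alpha$ on $\mathbb R^2$ is a list of analytic functions in which the partial derivatives of each function are polynomials of degree at most $\alpha$ in the coordinates, that function and the earlier ones. By Khovanskii's theorem [11], two polynomials of degree at most $\beta$ in the coordinates and a chain of length $q$ have at most $2^{q(q-1)/2}\beta^2(2\alpha+2\beta)^q$ nondegenerate common zeros.

Parametrise the interior of $U$ by $s\in\mathbb R^2$ through $s/\sqrt{1+|s|^2}$, and start a Pfaffian chain with $(1+|s|^2)^{-1/2}$. Then treat the members in order.

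- For a quadrature, append its real and imaginary parts.
- An exponential is a constant times $e^{a+\mathrm ib}$ with $|b|\le1$. Append $a$, $b$, $e^a$, $t=\tan(b/2)$ and $1/(1+t^2)$.
- For each tame member, also append $|y_i|^{-2}$.

The chain has length $O(m)$ and degree $O(\delta)$, and $\operatorname{Re}\phi$, $\operatorname{Im}\phi$ are polynomials of degree $O(\delta)$ in it. We may assume that $\phi$ is not constant. It then takes each noncritical value at most $Z_0=2^{O(m^2)}\delta^{O(m)}$ times inside $U$. By the open mapping theorem, the same holds for every value.

Let $\sigma(x)$ be the distance from $x$ to the union of $\partial U$ and the zeros of $\phi$. By Bloch's theorem, the image under $\log\phi$ of the open disc of radius $\sigma(x)$ about $x$ contains a disc of radius $c\,\sigma(x)|\phi'(x)/\phi(x)|$, with $c$ absolute. That disc cannot contain $Z_0+1$ points congruent modulo $2\pi\mathrm i$. Hence
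$$
|\phi'(x)/\phi(x)|=O(Z_0/\sigma(x)). \tag{4}
$$

For (a), choose a concentric circle of radius in $[\rho/2,3\rho/4]$ at distance $\Omega(\rho/Z_0)$ from the zeros. By (4), $\log|\phi|$ varies by $O(Z_0^2)$ on it. Next choose a ray from the centre of $V$ that makes an angle $\Omega(1/Z_0)$ with the direction of every zero other than that centre. At distance $t$ along the ray, up to the circle, (4) gives $|\phi'/\phi|=O(Z_0^2/t)$. Integrate from $t=r$ to the circle and apply the maximum principle.

For (b), choose a point of the horizontal diameter of $\frac14U$ at distance $\Omega(\rho/(kZ_0))$ from all the zeros, and apply (4). In both parts, a large multiple of $Z_0^2$ serves as $Z$. ∎

## 4. Absence of an Analytic Solution in the Limit

Let $P\in\mathbb Z[X,Y]$ be an irreducible equation of the curve parametrised by $u\mapsto(S,\,R\,dS/du)$. Then $P(f',f'')=0$. Also $P(X,0)\not\equiv0$, because the curve is not the axis $Y=0$.

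A *chain* of length $N$ and size $\delta>N$ is a system (3) on $(\mathbb C^*)^N$ in which the $p_i$ have integer coefficients and size at most $\delta$. Its *residual* is the Laurent polynomial
$$
h=y_{N+1}:=P(y_N,y_N').
$$

**Lemma 6.** *Fix a chain and a disc $U$ centred at $0$. There is no sequence of solutions $y^\nu$, with $y_1^\nu,\dots,y_N^\nu$ tame on $U$, such that $\|h^\nu\|_U\to0$ and $y_N^\nu(0)$ stays in a compact set on which $P(X,0)\ne0$.*

*Proof.* Suppose that there is such a sequence.

*Step 1: a valued field.* Take limits along a nonprincipal ultrafilter. Regard $y_i=(y_i^\nu)$ as an element of the ultrapower of the field of meromorphic functions inside $U$. Then $\mathcal K_i=\mathbb C(y_1,\dots,y_i)$ is a differential field.

Let $Q$ be a polynomial with $Q(y)\ne0$. By Lemma 5(a), the functions $Q(y^\nu)/\|Q(y^\nu)\|_{\frac14U}$ are uniformly bounded on $\frac12U$. They therefore converge inside $\frac12U$ to a nonzero holomorphic function.

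Consequently every nonzero element of $\mathcal K_N$, after division by a sequence of positive constants, converges to a nonzero meromorphic function. The convergence is locally uniform off a discrete set. The elements that converge without this division, with zero allowed as a limit, thus form a valuation ring $\mathcal O$. Its maximal ideal $\mathfrak m$ consists of those tending to $0$, and its residue field is the field of limits. Differentiation preserves $\mathcal O$ and $\mathfrak m$.

Extend the valuation and the derivation to an algebraic closure of $\mathcal K_N$. In residue characteristic zero, a derivation that preserves the maximal ideal also preserves the valuation ring, and it preserves both in every algebraic extension [1, Lemma 4.4.2 and Proposition 6.2.1].

Let $\mathcal E_i$ be the algebraic closure of $\mathcal K_i$, and let $\mathbf k_i$ be its residue field. The $\mathbf k_i$ are algebraically closed differential fields, and $\mathbf k_0=\mathbb C$. The constants of $\mathbf k_N$ are $\mathbb C$, since $\mathbf k_N$ is algebraic over a field of meromorphic functions.

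*Step 2: the residue fields.* Suppose that $\mathbf k_i\ne\mathbf k_{i-1}$. Then some element of $\mathcal E_{i-1}(y_i)$ has a residue that is transcendental over $\mathbf k_{i-1}$. By Abhyankar's inequality, and since the value group of $\mathcal E_{i-1}$ is divisible, the fields $\mathcal E_{i-1}$ and $\mathcal E_{i-1}(y_i)$ have the same value group.

Split that element into linear factors in $y_i$ and scale each factor to a unit. One of them, say $\zeta=(y_i-a)/b$ with $a,b\in\mathcal E_{i-1}$, has a transcendental residue $z$. By (3), $\zeta'=\alpha\zeta+\beta$ with $\alpha,\beta\in\mathcal E_{i-1}$. Since $z$ is transcendental, the valuation of $\alpha\zeta+\beta$ is the minimum of those of $\alpha$ and $\beta$. As $\zeta'$ lies in the valuation ring, so do $\alpha$ and $\beta$.

Thus $\mathbf k_i$ is algebraic over $\mathbf k_{i-1}(z)$, where $z'=\bar\alpha z+\bar\beta$ with $\bar\alpha,\bar\beta\in\mathbf k_{i-1}$.

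*Step 3: the contradiction.* The limit $g$ of $y_N$ satisfies $P(g,g')=0$ and $P(g(0),0)\ne0$, so it is not constant. The parametrisation of the curve $P=0$ omits only finitely many points, all complex. Hence there is $u\in\mathbf k_N\setminus\mathbb C$ with $g=S(u)$ and $g'=R(u)\,(dS/du)(u)$. It follows that $u'=R(u)$.

We finish with the dichotomy between exact and logarithmic forms used by Rosenlicht [15]. Let $i$ be least with $u\in\mathbf k_i$, and take $z$ from Step 2. Let $\partial$ be the derivation of $\mathbf k_i$ that vanishes on $\mathbf k_{i-1}$ and has $\partial u=R(u)$. It commutes with $'$, because their commutator vanishes on $\mathbf k_{i-1}(u)$. Therefore $\mu=\partial z\ne0$ and $\partial\mu$ both solve $Y'=\bar\alpha Y$, and so $\gamma=\partial\mu/\mu\in\mathbb C$.

In the function field $\mathbf k_{i-1}(u,z)$ over $\mathbf k_{i-1}$, we obtain
$$
\frac{du}{R(u)}=d\Big(\frac z\mu\Big)\quad\text{if }\gamma=0,\qquad
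\gamma\,\frac{du}{R(u)}=\frac{d\mu}\mu\quad\text{if }\gamma\ne0 .
$$
The first form has no nonzero residues. The second has only simple poles, with integer residues. Passing to a finite extension multiplies residues by positive integers and keeps multiple poles multiple. Both cases therefore contradict (H). ∎

## 5. Lower Bound for the Residual

Put $\lambda_i=y_i'/y_i$ for $i\le N+1$. By (3), each derivative $\lambda_i^{(k)}$ is a rational function of $y_1,\dots,y_N$. For $J\subset\{1,\dots,N\}$, let $\Psi$ be the rational map with components
$$
\lambda_i^{(k)}\quad(i\le N+1,\ 0\le k<N),\qquad y_j,\ \ 1/y_j\quad(j\in J).
$$

### 5.1. A direction of descent at one point

The next lemma is an effective form of the curve selection argument for asymptotic critical values; compare [13].

**Lemma 7.** *There is $\Delta=\delta^{O(N)}$, $\Delta\ge1$, with the following property. Let $M\ge2$ and $y\in(\mathbb C^*)^N$ satisfy $0<|h(y)|\le M^{-\Delta}$ and $|\Psi(y)|\le M$. Then some $\chi\in\mathbb C^N$ satisfies*
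$$
dh(\chi)=-h(y),\qquad |\chi_i|\le\Delta|y_i|,\qquad |d\Psi(\chi)|\le1/M .
$$

*Proof.* Let $\Sigma(\Gamma,M)$ be the set of $y\in(\mathbb C^*)^N$ with $h\ne0$ and $|\Psi|\le M$ at which the Hermitian form
$$
\mathcal H(\chi)=\sum_i|\chi_i/y_i|^2+\Gamma^2M^2|d\Psi(\chi)|^2-\Gamma^2|dh(\chi)/h|^2
$$
is positive semidefinite. Semidefiniteness means that all principal minors are nonnegative. So $\Sigma$ is described by integer polynomials in $\operatorname{Re}y,\operatorname{Im}y,\Gamma,M$ whose degrees and coefficient bit lengths are $\delta^{O(1)}$.

We use effective quantifier elimination [2, Theorem 14.16]. Eliminating one block of $q$ variables from polynomials of degree $p$ and bit length $b$, with boundedly many free variables, gives degrees $p^{O(q)}$ and bit lengths $b\,p^{O(q)}$. Hence the condition
$$
\exists y\in\Sigma(\Gamma,M):\quad |h(y)|=s,\quad 0<1/t\le|y_i|\le t\ \ (i\le N) \tag{5}
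$$
is described by integer polynomials in $\Gamma,M,s,t$ with degrees and bit lengths at most an integer $E=\delta^{O(N)}$. The same is true when the bounds involving $t$ are omitted. Fix $\Gamma=2NE$, and first let $M\ge 2$ be an integer.

We claim that $\inf_\Sigma|h|>0$. Otherwise $|h|$ takes all small positive values $s$ on $\Sigma$. Let $t(s)$ be the infimum of the $t$ allowed in (5). The point $(s,t(s))$ is on the boundary of the planar set (5), so it annuls one of finitely many nonzero polynomials of degree at most $E$. Thus $t(s)=O(s^{-E})$ as $s\to0$.

Choose a semialgebraic curve $y(s)$ satisfying (5) with $t=2t(s)$, and put $\chi=s\,dy/ds$. Its Puiseux expansion gives
$$
\chi_i/y_i\to q_i\ \text{ with }|q_i|\le E,\qquad dh(\chi)/h\to1,\qquad d\Psi(\chi)\to0 .
$$
The last limit holds because $\Psi(y(s))$ is bounded. Then $\lim\mathcal H(\chi)\le NE^2-\Gamma^2<0$, which contradicts $y(s)\in\Sigma$. This proves the claim.

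If $\Sigma$ is not empty, the positive number $\inf_\Sigma|h|$ is a boundary point of the set of values of $|h|$. It is therefore a root of a nonzero integer polynomial whose coefficients have modulus at most $2^E(E+1)^2(\Gamma M)^E$. By Cauchy's root bound it exceeds $M^{-\Delta}$, for some $\Delta=\delta^{O(N)}$ with $\Delta\ge\Gamma$.

The given $y$ is thus outside $\Sigma$. Take $\chi$ with $\mathcal H(\chi)<0$ and scale it so that $dh(\chi)=-h$. It has the required properties. For real $M$, use $\lceil M\rceil\le M^2$ and double $\Delta$. ∎

### 5.2. Descent of the whole solution

Fix $0<\eta\le1/4$. Implied constants may depend on $P$ and $\eta$.

**Proposition 8.** *Consider a solution of a chain with initial value $c^0=y(0)$. Suppose that:*

- *$y_1,\dots,y_{N+1}$ are tame on the disc $|x|\le\rho$, where $\rho\le1$;*
- *$\eta\le|c_N^0|\le1/\eta$, and $P(X,0)\ne0$ whenever $|X/c_N^0-1|\le\eta$;*
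- *$b\ge1$ bounds all the numbers $\big|\log|c_i^0|\big|$, $i\le N$.*

*Then $\Lambda_0=-\log|h(0)|$ satisfies*
$$
\Lambda_0\le\delta^{O(N)}\Big(\min\{2^{O(N^2)},\,b\}+\log\frac1\rho\Big).
$$

*Proof.* In **case A** we prove the bound with $2^{O(N^2)}$ and take $J=\{N\}$. In **case B** we prove the bound with $b$ and take $J=\{1,\dots,N\}$. Suppose that $\Lambda_0$ exceeds the relevant bound, with sufficiently large constants. We refer to this as "$\Lambda_0$ is large". The extremal argument that follows is in the spirit of Ekeland's principle [7].

Let $U_i$ be the disc $|x|\le\rho_i$, where
$$
\rho_i=2^{-i}\rho\quad(0\le i\le N),\qquad \rho_{N+1}=e^{-\tau}\rho_N/2,\qquad \tau=16\Delta\,\delta^{C_1}.
$$
The constant $C_1$ comes from Step 2 and does not depend on the radii.

*Step 1: an extremal solution.* Let $\mathcal D$ be the set of initial values $c\in(\mathbb C^*)^N$ for which each $y_i$, $i\le N+1$, is holomorphic and zero-free near $U_i$. If this holds for all indices below $i$, then by (3) the function $y_i$ is holomorphic near $U_{i-1}$ and depends holomorphically on $c$. Hence $\mathcal D$ is open. On $\mathcal D$ define
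$$
\Lambda=-\log|h(0)|,\qquad \beta=\max_{i\le N}\big|\log|c_i/c_i^0|\big|,
$$
$$
\Theta=\max\Big\{\max_{i\le N+1}\rho_i\|\lambda_i\|_{U_i},\ \ \eta^{-1}\max_{j\in J}|c_j/c_j^0-1|\Big\}.
$$
Let
$$
\mathcal C=\{c\in\mathcal D:\ \Lambda\ge\Lambda_0,\ \ \Theta+1/\Lambda\le1,\ \ \beta\le3\Delta\Lambda\}.
$$
Since $\Theta(c^0)\le1/2$, we have $c^0\in\mathcal C$. For $c\in\mathcal C$, each $y_i$ is tame on $U_i$.

By Lemma 6 on $U_{N+1}$, the function $\Lambda$ is bounded on $\mathcal C$. So $\beta$ is bounded, and every sequence in $\mathcal C$ has a subsequence that converges in $(\mathbb C^*)^N$. By induction on $i$, the inequalities $|y_i|\ge|y_i(0)|/e$ on $U_i$ pass to the limit, with a positive right side. The limit therefore lies in $\mathcal D$, and $\mathcal C$ is compact.

From now on we work at a point $c\in\mathcal C$ where $\Lambda$ is largest.

*Step 2: a point where few derivatives suffice.* A dot will denote the derivative with respect to the initial value, in a direction $\xi\in\mathbb C^N$. The *variation* of a member is $\dot y_i$ for a quadrature and $\dot y_i/y_i$ for an exponential. In both cases its $x$-derivative is
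$$
\sum_{j<i}\frac{\partial p_i}{\partial y_j}\,\dot y_j, \tag{6}
$$
so it is itself a quadrature. On $U_{N+1}$, the functions $y_1,\dots,y_{N+1}$ and the variations in the $N$ coordinate directions form a tower of length $O(N^2)$ and degree $\delta^{O(1)}$.

For each $i\le N+1$, the functions $\dot\lambda_i$ form a vector space of some dimension $q\le N$. Take a basis $\phi_1,\dots,\phi_q$, and let $W_j\not\equiv0$ be the Wronskian of its first $j$ elements, with $W_0=1$. These Wronskians are expressions of degree $\delta^{O(1)}$. By Lemma 5(b) they are all tame, for all $i$, on one disc $V\subset\frac12U_{N+1}$. Call its centre $x_*$ and its radius $r$. Then
$$
\log(\rho_{N+1}/r)\le\delta^{C_1}.
$$

We claim that, for every $\xi$,
$$
\|\dot\lambda_i\|_V\le\delta^{O(N)}\max_{k<N}|\dot\lambda_i^{(k)}(x_*)|. \tag{7}
$$
Rescale $V$ to the unit disc, which does not increase the right side. Put $g_j=W(\phi_1,\dots,\phi_j,\dot\lambda_i)/W_j$. Then $g_0=\dot\lambda_i$ and $g_q=0$, and the Frobenius factorisation reads
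$$
g_j=g_{j-1}'-\big(\log(W_j/W_{j-1})\big)'\,g_{j-1}.
$$
The coefficients have modulus at most $2$, so Gronwall's inequality gives $\|g_0\|_V\le e^3\max_{j<q}|g_j(x_*)|$.

These values depend only on the Taylor polynomial of $g_0$ of degree $N-1$. Apply Cauchy's estimate on discs whose radii decrease by $1/N$ each time. This bounds them by $e(N+2)^N\max_{k<N}|g_0^{(k)}(x_*)|$, which proves (7).

*Step 3: choice of the direction.* Put $M=e^{(\Lambda-1)/\Delta}$. By tameness, $0<|h(x_*)|\le M^{-\Delta}$. Cauchy's estimate gives $|\lambda_i^{(k)}(x_*)|\le k!\,(2/\rho_{N+1})^{k+1}$. For $j\in J$, the number $\big|\log|y_j(x_*)|\big|$ is $O(1)$ in case A and at most $b+2$ in case B. As $\Lambda_0$ is large, $|\Psi(y(x_*))|\le M$.

The flow $c\mapsto y(x_*)$ has an invertible differential. So Lemma 7 and (7) give a direction $\xi$ with
$$
\frac{\dot h}h(x_*)=-1,\qquad \Big|\frac{\dot y_i}{y_i}(x_*)\Big|\le\Delta\ \ (i\le N),\qquad \Big|\frac{\dot y_j}{y_j}(x_*)\Big|\le\frac1M\ \ (j\in J), \tag{8}
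$$
$$
\|\dot\lambda_i\|_V\le\delta^{O(N)}/M\qquad(i\le N+1). \tag{9}
$$
The last bound in (8) holds because both $y_j$ and $1/y_j$ are components of $\Psi$.

*Step 4: extension from $V$ to $U_i$.* We show that
$$
\|\dot\lambda_i\|_{U_i}\le M^{-1/2}\qquad(i\le N+1). \tag{10}
$$
Put $\psi_i=\dot\lambda_i$ if $y_i$ is an exponential. Otherwise, including for $i=N+1$, put
$$
\psi_i=y_i^2\dot\lambda_i=y_i\dot y_i'-y_i'\dot y_i .
$$
No division by $y_i$ occurs here. Hence $\psi_i$ is an expression of degree $\delta^{O(1)}$ in a tower of length at most $2N$ on the larger disc $U_{i-1}$. This tower contains variations in the single direction $\xi$ only.

*Case A.* Lemma 5(a), the tameness of $y_i$ on $U_i$, and (9) give
$$
\|\dot\lambda_i\|_{U_i}\le e^4(\rho/r)^Z\,\delta^{O(N)}/M,\qquad Z=2^{O(N^2)}\delta^{O(N)}.
$$
Since $\log(\rho/r)\le\delta^{O(N)}$ and $\Lambda_0$ is large, (10) follows.

*Case B.* Now $|y_j|^{\pm1}\le e^{b+2}$ on $U_j$ for all $j\le N$. Integrate the equations (6) one after another from $x_*$, using (8). This gives $\|\dot y_j\|_{U_j}\le\exp(\delta^{O(1)}b)/M$. A bound of the same form follows for $\|\dot\lambda_i\|_{U_i}$ with $i\le N$, and for $\|\psi_{N+1}\|_{U_N}$. As $\Lambda_0$ is large, (10) holds for $i\le N$, and $\|\psi_{N+1}\|_{U_N}\le1$.

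Apply Hadamard's three circles theorem about $x_*$, with radii $r$, $2\rho_{N+1}$ and $\rho_N/2$. It gives
$$
\|\psi_{N+1}\|_{U_{N+1}}\le\|\psi_{N+1}\|_V^{\,1-\alpha},\qquad
\alpha=\frac{\log(2\rho_{N+1}/r)}{\log(\rho_N/(2r))}\le\frac{2\delta^{C_1}}\tau=\frac1{8\Delta}.
$$
On $U_{N+1}$ we have $e^{-1-\Lambda}\le|h|\le e^{1-\Lambda}$. Together with (9), this yields
$$
\|\dot\lambda_{N+1}\|_{U_{N+1}}\le\delta^{O(N)}e^{2\alpha(\Lambda-1)}M^{\alpha-1}\le\delta^{O(N)}M^{-5/8}.
$$
So (10) holds in this case too.

*Step 5: the contradiction.* Since $(\dot y_i/y_i)'=\dot\lambda_i$, the bound (10) shows that the relations (8) hold at $x=0$ with errors at most $M^{-1/2}$. Along $c+t\xi$, the upper rates of change at $t=0^+$ therefore satisfy:

- $\Lambda$ grows at rate at least $3/4$, so $1/\Lambda$ falls at rate at least $3/(4\Lambda^2)$;
- $\beta$ grows at rate at most $\Delta+1$, which is less than $3\Delta\cdot\frac34$;
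- $\Theta$ grows at rate at most $4\eta^{-1}M^{-1/2}$.

The last rate is less than $3/(4\Lambda^2)$, because $M=e^{(\Lambda-1)/\Delta}$ and $\Lambda\ge\Lambda_0$ is large. For small $t>0$, the point $c+t\xi$ thus lies in $\mathcal C$ and has a larger $\Lambda$. This contradicts the choice of $c$. ∎

## 6. The Algorithm as a Differential System

**Lemma 9.** *Consider an algorithm on $I$ with finite range $K$. There are a chain of length $O(n)$ and size $\delta=O(nd)$, a disc $U$ of radius $\rho\le1$ whose horizontal diameter lies in $I$, and a solution with all members tame on $U$, such that:*

- *$\log(1/\rho)\le\delta^{O(1)}\log K$;*
- *on that diameter, the output is the difference of two members;*
- *on that diameter, every member satisfies $\big|\log|y_i|\big|=O(\log B)$.*

*Proof.* We follow the algorithm while shrinking a disc with real centre. At each stage, all real inputs in the disc have taken the same path, all members are tame, and each value computed so far is the difference of two members.

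Suppose that $\phi\not\equiv0$ is holomorphic near the disc and that $\phi'$ is an integer Laurent polynomial in the members. To *adjoin* $\phi$, we append it as a quadrature and use Lemma 5(b) to make it tame.

To record a new value $z$, we adjoin the constant $\kappa=1+\max|z|$, with the maximum taken over the real diameter, and then adjoin $z+\kappa$. It remains to express $z'$ in the members. This is immediate for the input, for constants and for polynomial steps. For the other steps, let $\zeta$ be the argument.

- For $1/\zeta$ or $\log\zeta$, adjoin $\zeta$. Then $z'=-\zeta'/\zeta^2$ or $z'=\zeta'/\zeta$.
- For $\arctan\zeta$, adjoin $1+\zeta^2$. Then $z'=\zeta'/(1+\zeta^2)$.
- For $\exp\zeta$ or $\sin\zeta$, first make $\zeta$ tame, unless $\zeta\equiv0$. On the resulting disc, of radius $r$, we have $|\zeta'|\le eK/r$. Dividing the radius by $3K$ makes $e^\zeta$ and $e^{\mathrm i\zeta}$ tame. For $\exp$, append the exponential $e^\zeta$, so that $z'=e^\zeta\zeta'$. For $\sin$, adjoin the constants $\mathrm i$ and $\frac12$ and append the exponential $e^{\mathrm i\zeta}$, so that $z'=\frac12(e^{\mathrm i\zeta}+e^{-\mathrm i\zeta})\zeta'$.
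- For a test on $\zeta$, make $\zeta$ tame, unless $\zeta\equiv0$. Its sign is then constant on the real diameter. No member is added.

Each step adds $O(1)$ members, increases the size by $O(d)$, and divides the radius by at most $2^{O(n^2)}\delta^{O(n)}K$. The bounds on the members follow from the definition of $B$. ∎

*Proof of Theorem 2.* The function $f'$ is not constant. After shrinking $I$, we can therefore choose $0<\eta\le1/4$ such that, for all $L\in I$,
$$
2\eta\le|f'(L)|\le\frac1{2\eta},\qquad P(X,0)\ne0\ \text{ whenever }\ |X/f'(L)-1|\le3\eta .
$$
We may assume that $K$ is finite. Apply Lemma 9, and call the output $z$.

We may also assume that $\log(1/\varepsilon)\ge\delta^{C_2}\log K$ for a large constant $C_2$, since otherwise (2) holds. The disc will be shrunk a bounded number of further times, which preserves the bound on $\log(1/\rho)$ in Lemma 9. So $\varepsilon$ lies below any prescribed power of $\rho/2$.

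Since $|f'|\ge2\eta$, the function $g=z'$ is not identically zero. Adjoin it as the last member $y_N$. The size remains $O(nd)$.

By the mean value theorem, $|g-f'|\le\varepsilon/\rho$ at some real point. Tameness then gives $g=O(1)$ on $U$, and Cauchy's estimate gives $g''=O(\rho^{-2})$ on $\frac12U$. Finite differences of $z-f$ with step $\varepsilon^{1/3}$ now yield
$$
|g-f'|+|g'-f''|=O(\varepsilon^{1/3}\rho^{-2})
$$
on the real diameter of $\frac14U$. On that diameter, therefore, $|g/f'-1|\le\eta$ and $|h|=|P(g,g')|\le\varepsilon^{1/4}$.

Lemma 6, applied to a constant sequence, shows that $h\not\equiv0$. By Lemma 5(b), $h$ is tame on a subdisc of $\frac14U$ with real centre. After a translation, the hypotheses of Proposition 8 hold on this subdisc, with
$$
N=O(n),\qquad \delta=O(nd),\qquad b=O(\log B),\qquad \Lambda_0\ge\tfrac14\log(1/\varepsilon).
$$
If $B$ is infinite, take any valid $b$. Since $\log(1/\rho)\le\delta^{O(1)}\log K$ and $K\le B$, Proposition 8 gives (2). ∎

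## 7. Test Cases

**The reference vehicle.** The fixed parameters of [3, Table 2] are $c_0=c_1=0.01$, $\bar a=\underline a=2$, $v_i=6$ and $v_f=5$. Here $w_-^2=-0.0799$, so the data are non-resonant. Moreover $v_\infty>13$ and $L_0<3$. Theorem 2 therefore applies on arbitrarily short intervals around the tested length $L=100$.

**Pure quadratic drag.** Some condition on the data is needed. If $c_0=0$, then $u^2$ is a fractional linear function of $e^{2c_1L}$, and a fixed number of steps gives the exact answer.

**Unbounded range.** Some dependence on $K$ is also needed. The function $\arcsin$ costs a fixed number of steps, so the formula of [17] reaches every accuracy at fixed cost when $K$ is unrestricted.

**The Lambert function.** The function $u=W(e^x)$ satisfies $dx=(1+1/u)\,du$. This form has a nonzero residue at $0$ and a double pole at infinity, so (H) holds. Taking $S=R$ gives (2) for $W(e^x)$. Since $e^x$ costs one step, (2) also holds for $W$ on compact intervals of $(0,\infty)$.

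**Kepler's equation.** Let $E-e\sin E=x$, with rational eccentricity $0<e<1$, and put $u=\tan(E/2)$. Then
$$
dx=\frac{2\,du}{1+u^2}-e\,d\Big(\frac{2u}{1+u^2}\Big),\qquad E'=\frac{1+u^2}{1-e+(1+e)u^2}.
$$
The form has double poles with nonzero residues at $\pm\mathrm i$. Restricting to a subinterval on which $u$ is finite, we obtain (2) for $E(x)$.

## 8. Conclusions, Future Work and Applications

For non-resonant data, closed form arcs joined by Newton's method are optimal up to a factor $O(\log\log\log(1/\varepsilon))$ among elementary algorithms of bounded scale. If arbitrarily large constants and arbitrarily small divisors are allowed, but the range stays bounded, the cost can fall at most to the order of its square root. When polynomials of high enough degree count as single steps, the upper and lower bounds agree up to a constant factor. These lower bounds apply to any solver that covers one non-resonant vehicle on an interval of lengths.

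The results are asymptotic and count exact real operations, so they do not rank implementations at a fixed machine precision. For $d=2$, both gaps to the Newton cost remain open. The term $2^{Cn^2}$ in (2) comes only from Khovanskii's bound, through Lemma 5(a). A bound $(m\delta)^{O(m)}$ in that lemma would extend the estimate $\Omega(\ell/\log\ell)$ to all algorithms of bounded range.
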